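\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Grassmannian designs for dimension reduction]{On Grassmannian designs for dimension reduction and the strength needed to preserve pairwise distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Designs of strength $t$ are finite substitutes for the set of all orthogonal projectors of rank $k$ in $\R^d$. We ask when every such design contains a projector that preserves the scaled squared distances of $m$ given points within $1\pm\epsilon$. First, for fixed $t\geq 2$, $\epsilon\leq 1/100$, large $m$, and polynomially large $d$, we show that the optimal target dimension is $\epsilon^{-2}m^{2/\lfloor t/2\rfloor}$, up to a factor that depends only on $t$. The lower bound rests on a construction from BCH codes, which gives the analogous result for sign matrices with limited independence. Next, for $\epsilon\leq 1/2$, $d\geq 2k$, and $k\geq C\epsilon^{-2}\log m$, we determine the necessary strength up to absolute constants. It is of order $\log m$ when $k$ is of order $\epsilon^{-2}\log m$.
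\end{abstract}

\maketitle

\section{Introduction}
A random orthogonal projector of rank $k=O(\epsilon^{-2}\log m)$ is likely to preserve the scaled pairwise distances of $m$ points in $\R^d$ up to a relative error $\epsilon$, cf.~\cite{JL,DG}, and see \cite{LN,Jain} for the optimal dimension among all maps. In place of random sampling, Breger et al.~\cite{source} select projectors from a $t$-design, that is, from a finite set that reproduces the moments of a random projector up to degree $t$. They show that a finite set with small covering radius contains a near-isometry for every data set, \cite[Lemma 3.1]{source}, and designs have covering radius of order $1/t$ for fixed $k$ and $d$, \cite{BEG}. Thus some strength suffices, but this argument makes it depend on $k$ and $d$ through unspecified constants. The means and covariances computed in \cite{source}, on the other hand, only need $t=2$.

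Here we determine how far the guarantee for designs can be improved. We require that \emph{every} $t$-design contain a near-isometry for \emph{every} set of $m$ points and ask for
\begin{itemize}
\item[Q1)] the smallest target dimension $k$ at a given strength $t$,
\item[Q2)] the smallest strength $t$ at a given target dimension $k$.
\end{itemize}
Our main result answers Q1). For fixed $t\geq 2$, $\epsilon\leq 1/100$, large $m$, and $d$ at least a polynomial in $m$, $k$, and $1/\epsilon$, the threshold is
\begin{equation}\label{eq:main}
\epsilon^{-2}\,m^{2/\lfloor t/2\rfloor}
\end{equation}
up to a factor depending on $t$. Below it there is a design in which not a single projector is a near-isometry for the origin together with $m-1$ orthonormal vectors. Concerning Q2), for $\epsilon\leq 1/2$, $d\geq 2k$, and $\epsilon^2k\geq C\log m$, the answer is $1+\log m/\log(\epsilon^2k/\log m)$ up to absolute constants.

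\smallskip
In both cases sufficiency follows from a moment estimate and a union bound. That argument is well known for sign matrices with limited independence, \cite{AMS,CW,KN}, and see \cite{Sen} for unitary designs. Our contribution is the lower bounds. The closest earlier results that we know concern a single sum of signs with limited independence, for which the tail bound from the moment method is essentially sharp, \cite{BS,DILV}. Treating $m$ vectors separately in this way can at most lead to the exponent $1/\lfloor t/2\rfloor$. To reach \eqref{eq:main}, the union bound has to be sharp over about $m^2$ differences, although these come from only $m$ vectors in $\R^k$, and $m$ may far exceed $k$. For $t\leq 3$ a birthday argument achieves this, similar to the one for sparse embeddings in \cite{NN}. For larger $t$ we plant one correlated pair and cancel its effect on the moments by sampling from dual BCH codes without replacement. This also determines the optimal target dimension for sign matrices with $r$-wise independent entries, for fixed $r\geq 4$, small $\epsilon$, and large $m\leq d$.

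\smallskip
Section \ref{sec:results} states the answers to Q1) and Q2). Section \ref{sec:prep} collects three tools for building designs. Section \ref{sec:signs} presents the random vectors behind \eqref{eq:main} and the application to sign matrices. The longer proofs are in Appendices \ref{app:signs} and \ref{app:designs}.

\section{Dimension reduction with designs}\label{sec:results}
For $1\leq k<d$, let $\G_{k,d}$ be the Grassmannian of orthogonal projectors of rank $k$ on $\R^d$, and let $\lambda_{k,d}$ be its orthogonally invariant probability measure. For $0<\epsilon<1$ and $m\geq 2$, we call $p\in\G_{k,d}$ an \emph{$\epsilon$-near-isometry} for $x=\{x_i\}_{i=1}^m\subset\R^d$ if
\begin{equation}\label{eq:JL}
(1-\epsilon)\|x_i-x_j\|^2\leq \tfrac dk\|p(x_i-x_j)\|^2\leq(1+\epsilon)\|x_i-x_j\|^2,\qquad i<j.
\end{equation}
The projectors that violate \eqref{eq:JL} form an open set.

\begin{definition}[cf.~\cite{BCN,source}]
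A probability measure on $\G_{k,d}$ is a \emph{cubature measure of strength $t$} if it agrees with $\lambda_{k,d}$ on all polynomials of degree at most $t$ in the matrix entries. A finite set is a \emph{$t$-design} if the uniform measure on it has this property.
\end{definition}

We first record the standard sufficient condition.

\begin{proposition}\label{prop:upper}
Let $t\geq 2$, $s=\lfloor t/2\rfloor$, and $8s\,\epsilon^{-2}m^{2/s}\leq k<d$. For any $m$ points in $\R^d$, more than half of the projectors in any $t$-design in $\G_{k,d}$ are $\epsilon$-near-isometries.
\end{proposition}
\begin{proof}
For a unit vector $u$ put $\xi=\frac dk\|Pu\|^2-1$. Since $\xi^{2s}$ has degree $2s\leq t$ in $P$, we may compute its mean with $P\sim\lambda_{k,d}$. The product of $\|Pu\|^2$ and an independent $\chi^2_d$ variable is a $\chi_k^2$ variable. Jensen's inequality therefore yields $\EE\xi^{2s}\leq k^{-2s}\,\EE Y^{2s}$, where $Y=\chi_k^2-k$. We have $\EE e^{\pm\theta Y}\leq e^{2k\theta^2}$ for $0<\theta\leq 1/4$, and $Y^{2s}\leq(\frac{2s}{e\theta})^{2s}e^{\theta|Y|}$. The choice $\theta^2=s/(2k)$ gives $\EE\xi^{2s}\leq 2(3s/k)^s$. Hence \eqref{eq:JL} fails for a fraction of at most $m^2(\frac{3s}{\epsilon^2k})^s\leq\frac38$ of the design.
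\end{proof}

\subsection{Question Q1)}
One may hope for a much smaller $k$ if a single good projector is enough. Our main theorem rules this out.\footnote{The letters $C$ and $C_0$ denote positive absolute constants, where $C$ may differ between statements. Other subscripts indicate dependence on a parameter. The standard unit vectors are $e_1,e_2,\ldots$, and $[n]=\{1,\ldots,n\}$.}

\begin{theorem}\label{thm:dimension}
For every $t\geq 2$ there are $c_t>0$ and $m_t$ with the following property. If $0<\epsilon\leq 1/100$, $m\geq m_t$,
\begin{equation*}
1\leq k\leq c_t\,\epsilon^{-2}m^{2/\lfloor t/2\rfloor},\qquad\text{and}\qquad d\geq C\epsilon^{-2}m\,(k+t+\log m),
\end{equation*}
then there is a $t$-design in $\G_{k,d}$ that contains no $\epsilon$-near-isometry for $\{0,e_1,\ldots,e_{m-1}\}$.
\end{theorem}

Strengths $2$ and $3$ thus require $k$ of order $m^2/\epsilon^2$, and strengths $4$ and $5$ require $m/\epsilon^2$. The first strength that guarantees a target dimension sublinear in $m$ is $t=6$. In particular, a design can reproduce exactly the expectations and the correlation studied in \cite[Section 2.4]{source} and still contain no near-isometry, even when $k$ is far larger than $m$.

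\subsection{Question Q2)}
The next bound has a weaker exponent. In return it is uniform in $t$ and holds for all $d\geq 2k$, including the case of more points than dimensions.

\begin{theorem}\label{thm:strength}
Let $0<\epsilon\leq 1/2$, $t\geq 1$, and $d\geq 2k$. If
\begin{equation}\label{eq:mlarge}
m\geq\big(C+C\epsilon^2k/t\big)^{2t},
\end{equation}
then there are $m$ points in $\R^d$ and a $t$-design in $\G_{k,d}$ that contains no $\epsilon$-near-isometry for them.
\end{theorem}

Let $t_*=t_*(m,k,d,\epsilon)$ be the least $t\geq 1$ such that every $t$-design in $\G_{k,d}$ contains an $\epsilon$-near-isometry for every set of $m$ points.

\begin{corollary}\label{cor:strength}
If $0<\epsilon\leq 1/2$, $d\geq 2k$, and $\Lambda:=\epsilon^2k/\log m\geq 48^2$, then
\begin{equation*}
\frac1C\Big(1+\frac{\log m}{\log\Lambda}\Big)\leq t_*\leq C\Big(1+\frac{\log m}{\log\Lambda}\Big).
\end{equation*}
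\end{corollary}
\begin{proof}
For $s=\lceil 4\log m/\log\Lambda\rceil$ we have $m^{2/s}\leq\sqrt\Lambda$ and $s\leq 6\log m$. Hence $8s\,m^{2/s}\leq\epsilon^2k$, and Proposition \ref{prop:upper} gives $t_*\leq 2s$. With $y=\log(m)/t$, condition \eqref{eq:mlarge} reads $y\geq 2\log(C+C\Lambda y)$. This holds whenever $y$ is at least a large absolute multiple of $\log\Lambda$, so that $t_*$ is at least an absolute multiple of $\log m/\log\Lambda$.
\end{proof}

For $k$ of order $\epsilon^{-2}\log m$ as in Corollary \ref{cor:strength}, the covering argument of \cite{source} can therefore be replaced by a condition on the strength that involves neither $d$ nor $\epsilon$. Strength of order $\log m$ suffices, and no smaller order does.

\begin{remark}
Both theorems concern the worst design of a given strength. They limit what strength alone can guarantee, and particular designs may do better. We do not control the cardinality of our designs, and we do not know the optimal exponent in Q1) for $d<m$.
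\end{remark}

\section{Preparations for the constructions}\label{sec:prep}
Fix $t\geq 1$. Let $E$ be the space of functions on $\G_{k,d}$ that are polynomials of degree at most $t$ with mean zero under $\lambda_{k,d}$. Define $\Phi:\G_{k,d}\to E^*$ by $\Phi(p)f=f(p)$. A probability measure $\lambda$ is a cubature measure of strength $t$ if and only if $\int\Phi\,\mathrm d\lambda=0$.

We shall use the tail bound \cite[Lemma 2.2]{DG}. For $P\sim\lambda_{k,d}$, a unit vector $u$, and $X=\frac dk\|Pu\|^2$, it states that
\begin{equation}\label{eq:DG}
\PP(X\leq a)\leq e^{\frac k2(1-a+\log a)}\quad(0<a<1),\qquad \PP(X\geq a)\leq e^{\frac k2(1-a+\log a)}\quad(a>1).
\end{equation}

\subsection{Designs in open sets}
By the following variant of the theorem of Seymour and Zaslavsky \cite{SZ}, it is enough to construct cubature measures.

\begin{lemma}\label{lem:design}
If an open set $\Omega\subset\G_{k,d}$ has full measure for some cubature measure of strength $t$, then $\Omega$ contains a $t$-design.
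\end{lemma}
\begin{proof}
In finite dimensions, the mean of a random vector with values in a convex set lies in that set. Hence $0=\sum_j\omega_j\Phi(p_j)$ for finitely many $p_j\in\Omega$ and $\omega_j>0$. For orthogonal $U$ near the identity, the points $Up_jU^\top$ lie in $\Omega$ and satisfy the same equation. Any $f\in E$ that is nonnegative on $\Omega$ therefore vanishes near $p_1$. Since $\G_{k,d}$ is a connected analytic manifold, $f=0$. It follows that the convex cone generated by $\Phi(\Omega)$ is $E^*$, and finitely many elements already generate it. By rounding coefficients we find $R$ such that every element of $E^*$ is within distance $R$ of a finite sum of elements of $\Phi(\Omega)$.

Again by analyticity, no nonzero $f\in E$ has vanishing differential throughout $\Omega$. So for some $a$, the map $\Psi(p_1,\ldots,p_a)=\sum_l\Phi(p_l)$ is a submersion on a nonempty open set $W\subset\Omega^a$. For large $b\geq 3$, the sum of $b$ copies of $\Psi(W)$ contains a ball of radius greater than $R$. Consequently, for some $n$ there is a tuple
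\begin{equation*}
(p_1,\ldots,p_n)\in W^b\times\Omega^{n-ab}\quad\text{with}\quad\sum_{l=1}^n\Phi(p_l)=0.
\end{equation*}
Choose one with the fewest pairs of equal entries. If $p_l=p_{l'}$ with $l\neq l'$, we can move $p_l$ slightly and restore the equation by a small move in a factor $W$ that involves neither index. This creates no new equal pair, a contradiction. Thus the entries are distinct and form a $t$-design.
\end{proof}

\subsection{Avoiding small sets}
The next lemma is the Grassmannian version of a known fact on product spaces, cf.~\cite{AH}.

\begin{lemma}\label{lem:avoid}
There is $C_0\geq 1$ such that, for $d\geq\max\{t,3\}$ and any Borel set $Z$ with $\lambda_{k,d}(Z)\leq e^{-C_0t}$, some cubature measure of strength $t$ is supported on finitely many points outside $Z$.
\end{lemma}
\begin{proof}
Each $f\in E$ lifts to a polynomial $U\mapsto f(Up_0U^\top)$ of degree at most $2t$ on $SO(d)$, where $p_0\in\G_{k,d}$ is fixed. In the Hilbert--Schmidt metric this group has Ricci curvature $(d-2)/4$, \cite{Meckes}. By the Bakry--\'Emery criterion, its heat semigroup at time $2\log(3)/(d-2)$ is a contraction from $L^2$ to $L^4$, \cite[Chapter 5]{BGL}. Polynomials of degree at most $2t$ are sums of Laplace eigenfunctions with eigenvalues at most $t(2t+d-2)\leq 7t(d-2)$. Hence $\|f\|_4\leq 3^{14t}\|f\|_2$, and H\"older's inequality yields $\|f\|_2\leq 3^{28t}\|f\|_1$.

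If $0\notin\conv\Phi(\G_{k,d}\setminus Z)$, then some nonzero $f\in E$ is nonnegative outside $Z$. Since its mean is zero,
\begin{equation*}
\|f\|_1\leq 2\int_Z|f|\,\mathrm d\lambda_{k,d}\leq 2\cdot 3^{28t}\lambda_{k,d}(Z)^{1/2}\|f\|_1,
\end{equation*}
which is impossible for large $C_0$.
\end{proof}

\subsection{Rotating the data}
We call random unit vectors $v_i\in V_i$, $i\in[n]$, \emph{$r$-uniform} if their joint moments of total degree at most $r$ equal those of independent uniform unit vectors in the Euclidean spaces $V_i$. Such vectors let us choose bad data for a given projector and then turn the choice around.

\begin{lemma}\label{lem:rotate}
Let $V_1,\ldots,V_n\subset\R^d$ be mutually orthogonal subspaces of dimension at least $2$, and let $P$ be distributed according to a finitely supported cubature measure of strength $t$. Given $P$, let $w_i\in V_i$ be fixed unit vectors, and let $v_i\in V_i$ be $2t$-uniform. Then there is a random orthogonal matrix $U$ with $Uw_i=v_i$ for all $i$, such that the laws of $UPU^\top$ and of $U^\top PU$ are cubature measures of strength $t$.
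\end{lemma}
\begin{proof}
Given $P$ and $(v_i)$, choose $U_i\in O(V_i)$ independently and uniformly subject to $U_iw_i=v_i$. Let $U$ act by $U_i$ on $V_i$ and by the identity on the remaining space. We may write $U_i=A_iH_i$, where $A_i$ is a fixed orthogonal map with $A_iw_i=v_i$ and $H_i$ is Haar distributed on the stabilizer of $w_i$. The operator $\EE H_i^{\otimes j}$ projects onto the tensors fixed by this stabilizer. By the first fundamental theorem for the orthogonal group \cite{GW}, these are spanned by tensor products of $w_i$ and of the identity tensor of $V_i$, with the indices in any order. The map $A_i^{\otimes j}$ replaces $w_i$ by $v_i$ in such a product. Thus the conditional mean of $U_i^{\otimes j}$ is a polynomial of degree at most $j$ in $v_i$.

For independent uniform $v_i$, the matrix $U$ is Haar distributed on $\prod_iO(V_i)$. Hence, given $P$, our $U$ has the Haar moments up to degree $2t$. In $\EE f(UPU^\top)$ and $\EE f(U^\top PU)$ with $f\in E$ we may therefore take $U$ independent of $P$, and then both expectations vanish.
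\end{proof}

\section{Correlated pairs and application to sign matrices}\label{sec:signs}
The core of Theorem \ref{thm:dimension} is that low moments cannot exclude a correlated pair.

\begin{theorem}\label{thm:pairs}
For every $s\geq 1$ there are $c_s>0$ and $n_s$ such that the following holds for $0<\alpha\leq 1/10$, $n\geq n_s$, and $1\leq k\leq c_s\alpha^{-2}n^{2/s}$. There are $(4s+3)$-uniform unit vectors $\theta_1,\ldots,\theta_n\in\R^k$ with
\begin{equation}\label{eq:pair}
\max_{i\neq j}|\langle\theta_i,\theta_j\rangle|\geq\alpha\quad\text{almost surely.}
\end{equation}
There is also a $k\times n$ matrix $B$ of $(4s+3)$-wise independent uniform signs such that the columns of $B/\sqrt k$ satisfy \eqref{eq:pair}.
\end{theorem}

The exponent has the following origin. Giving one random pair of columns the correlation $\rho$ raises certain moments of degree $4s$ by about $\rho^{2s}/n^2$. A dual BCH code with $k^s$ words has, after a random change of sign, $2s$-wise independent coordinates, cf.~\cite{ABI}. Drawing \emph{distinct} words from it lowers the same moments by about $k^{-s}$. The two effects can cancel once $n^2\geq(\rho^2k)^s$. In Appendix \ref{app:signs} we use a family of codes to treat the lower degrees as well, and we show that the side effects on three or more columns are small enough to be corrected.

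Random sign matrices are a common alternative to projectors, \cite{Ach}. For them, near-isometry means \eqref{eq:JL} with $B/\sqrt k$ in place of $\sqrt{d/k}\,p$.

\begin{corollary}\label{cor:signs}
Let $r\geq 4$, $0<\epsilon\leq 1/20$, and $d\geq m\geq m_r$, and consider $k\times d$ matrices of $r$-wise independent uniform signs. If $k\geq C_r\epsilon^{-2}m^{2/\lfloor r/4\rfloor}$, each such matrix is an $\epsilon$-near-isometry for any $m$ given points with probability at least $1/2$. If $k\leq c_r\epsilon^{-2}m^{2/\lfloor r/4\rfloor}$, there is such a matrix that almost surely fails to be an $\epsilon$-near-isometry for $\{e_1,\ldots,e_m\}$.
\end{corollary}
\begin{proof}
Put $s=\lfloor r/4\rfloor$. For a unit vector $u$, the moment $\EE(\|Bu\|^2/k-1)^{2s}$ is the same as for independent signs. It is at most $C_sk^{-s}$ by the Khintchine and Marcinkiewicz--Zygmund inequalities, and a union bound gives the first claim. For the second, apply Theorem \ref{thm:pairs} with $n=m$ and $\alpha=2\epsilon$, append independent columns, and note that $\|B(e_i-e_j)\|^2/k=2(1-\langle\theta_i,\theta_j\rangle)$.
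\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:pairs}}\label{app:signs}
Fix $s\geq 1$ and put $r=4s+3$. In this appendix, $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $s$, and $K$ is a sufficiently large constant that depends only on $s$. We first obtain a correlated pair with positive probability.

\begin{proposition}\label{prop:core}
Let $k$ be a power of two and $0<\rho\leq 1/2$, and suppose that
\begin{equation*}
L:=\rho^2k\geq K,\qquad M:=\tbinom n2\geq L^s.
\end{equation*}
Then there is a $k\times n$ matrix of $r$-wise independent uniform signs whose columns satisfy $\max_{i\neq j}|\langle b_i,b_j\rangle|\geq\frac34\rho k$ with probability $\gtrsim 1$.
\end{proposition}

\subsection{Fourier coefficients}
For a finite measure $\mu$ on $\{\pm1\}^{k\times n}$ and $S\subset[k]\times[n]$, write $\hat\mu(S)=\int\prod_{(a,i)\in S}B_{ai}\,\mathrm d\mu$. A probability measure has $r$-wise independent uniform entries if and only if $\hat\mu(S)=0$ for $1\leq|S|\leq r$. Small coefficients can be removed by the following lemma of O'Donnell and Zhao \cite[proof of Theorem 1.1]{OZ}.

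\begin{lemma}\label{lem:mend}
For any finite measure $\mu$ there is a nonnegative measure $\mu'$ of mass $w=e^r\big(\sum_{1\leq|S|\leq r}\hat\mu(S)^2\big)^{1/2}$ with $\hat\mu'(S)=-\hat\mu(S)$ for $1\leq|S|\leq r$.
\end{lemma}
\begin{proof}
By Farkas' lemma it suffices that $w\hat f(\emptyset)\geq\sum_{S\neq\emptyset}\hat\mu(S)\hat f(S)$ for each polynomial $f\geq 0$ of degree at most $r$ on the cube, with coefficients $\hat f(S)$. This follows from the Cauchy--Schwarz inequality and $\|f\|_2\leq e^r\|f\|_1=e^r\hat f(\emptyset)$, \cite[Theorem 9.22]{OD}.
\end{proof}

To \emph{symmetrize} a random matrix means to multiply all its rows and columns by independent uniform signs. Call $S$ a \emph{pattern} if $1\leq|S|\leq r$ and $S$ meets every row and every column in an even number of entries. Symmetrizing keeps the coefficients of patterns and annihilates all others with $1\leq|S|\leq r$.

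For a pattern $S$ put $S_i=\{a:(a,i)\in S\}$, and let $u$ and $v$ be the numbers of rows and of columns that it meets. Then
\begin{equation}\label{eq:uv}
|S|\leq 4s+2,\qquad 2\leq u,v\leq 2s+1.
\end{equation}
If $v=2$, the two nonempty $S_i$ equal one set $T$ of size $2j$ with $1\leq j\leq s$. We then call $S$ a \emph{pair pattern of order $j$}.

\subsection{Proof of Proposition \ref{prop:core} for $s=1$}
Let $k_2$ be the largest power of two not exceeding $1/(4\rho^2)$, and put $k_1=k/k_2<8L$. Take independent columns $b_i=y_i\otimes z_i$, where $y_i$ is a uniform row of a Hadamard matrix of order $k_1$ and $z_i\in\{\pm1\}^{k_2}$ is uniform and independent of $y_i$. Distinct entries of a column are uncorrelated. By \eqref{eq:uv}, each nonempty $S_i$ in a pattern has two elements, so all patterns have coefficient zero. The symmetrized matrix is thus $7$-wise independent.

Two of the $y_i$ coincide with probability at least $1-e^{-M/k_1}\geq 1-e^{-1/8}$. For the first such pair, the Paley--Zygmund inequality gives $|\langle z_i,z_j\rangle|\geq\sqrt{k_2}/2$ with probability at least $3/16$. In that case $|\langle b_i,b_j\rangle|\geq k/(2\sqrt{k_2})\geq\rho k$. \qed

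\subsection{Sampling from codes without replacement}
Now let $s\geq 2$, and let $J$ be an integer with $s/2<J\leq s$. For a subset $X$ of the field $\FF_k$ define
\begin{equation*}
\sigma(X)=\sum_{y\in X}(y,y^3,\ldots,y^{2J-1})\in\FF_k^J.
\end{equation*}
We use two classical facts, cf.~\cite[Chapter 9]{MS}.
\begin{itemize}
\item[F1)] (BCH bound) If $X\neq\emptyset$ has even size and $\sigma(X)=0$, then $|X|\geq 2J+2$. In particular, $\sigma$ is injective on sets of size $J$.
\item[F2)] (Weil, Carlitz--Uchiyama) If $f\in\FF_k[y]$ has odd degree, then $|\sum_{y\in\FF_k}(-1)^{\Tr f(y)}|\leq(\deg f-1)\sqrt k$.
\end{itemize}
Since $L^J\leq M$, we have $k^J\leq M\rho^{-2J}$. So there is an integer $h\geq 0$ such that $N=N_J:=k^J2^h$ satisfies
\begin{equation}\label{eq:N}
M\rho^{-2J}\leq N-1\leq 3M\rho^{-2J}.
\end{equation}
In particular, $N\geq n$. The group $\Gamma=\FF_k^J\times\FF_2^h$ has $N$ characters, all with values $\pm1$. Choose independently and uniformly a bijection $\varphi:[k]\to\FF_k$, vectors $z_1,\ldots,z_k\in\FF_2^h$, and a tuple $(\psi_1,\ldots,\psi_n)$ of distinct characters of $\Gamma$. For $T\subset[k]$ put
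\begin{equation*}
g_T=\Big(\sigma(\varphi(T)),\ \sum_{a\in T}z_a\Big)\in\Gamma.
\end{equation*}
Let $\mu_J$ be the law of the symmetrization of the matrix $B_{ai}=\psi_i(g_{\{a\}})$. For every pattern,
\begin{equation}\label{eq:coeff}
\hat\mu_J(S)=\EE\prod_i\psi_i(g_{S_i}).
\end{equation}

\begin{lemma}\label{lem:two}
A pair pattern of order $j$ has $\hat\mu_J(S)=\kappa_{jJ}/(N-1)$, where $\kappa_{jJ}=-1$ for $j\leq J$ and $|\kappa_{jJ}|\lesssim k^{J-j}$ for $j>J$.
\end{lemma}
\begin{proof}
The product of two of the $\psi_i$ is a uniform nontrivial character. Hence the formula holds with
\begin{equation*}
\kappa_{jJ}=N\,\PP(g_T=0)-1=k^J\,\PP\big(\sigma(\varphi(T))=0\big)-1,\qquad|T|=2j.
\end{equation*}
By F1) this is $-1$ for $j\leq J$. In general, expansion in the characters of $\FF_k^J$ shows that $\binom k{2j}\kappa_{jJ}$ is the sum, over all nonzero $f(y)=\sum_{l=1}^J\gamma_ly^{2l-1}$, of the elementary symmetric polynomial of degree $2j$ in the $k$ signs $(-1)^{\Tr f(y)}$. The power sums of these signs equal $k$ in even degree. By F2), they are at most $2s\sqrt k$ in modulus in odd degree. So the power sum of degree $l\geq 1$ is $\lesssim k^{l/2}$ in modulus, and by Newton's identities each of the $k^J-1$ summands is $\lesssim k^j$ in modulus. Since $\binom k{2j}\gtrsim k^{2j}$, the claim follows.
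\end{proof}

\begin{lemma}\label{lem:null}
Let $T,T'\subset[k]$ be distinct nonempty sets of even size with $|T\cup T'|\leq 2s+1$. Then $\PP(g_T=0)\lesssim N^{-1}$ and $\PP(g_T=g_{T'}=0)\lesssim N^{-2}$.
\end{lemma}
\begin{proof}
The first bound follows from Lemma \ref{lem:two}, since $N\,\PP(g_T=0)=1+\kappa_{jJ}$ for $|T|=2j$. For the second, the indicator vectors of $T$ and $T'$ are linearly independent over $\FF_2$, so the conditions on the $z_a$ have probability $2^{-2h}$. The conditions on $\varphi$ say that $\sigma\circ\varphi$ takes the same value on the three cells $T\setminus T'$, $T'\setminus T$, and $T\cap T'$. If this is possible, then by F1) any two cells together have at least $2J+2$ elements. Thus two of the cells have more than $J$ elements. Select $J$ elements in each of these two, and condition on the values of $\varphi$ on the rest of $T\cup T'$. The value of $\sigma$ on the image of each selected set is now prescribed. By F1), each image has at most one admissible position. The conditional probability is therefore $\lesssim k^{-2J}$.
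\end{proof}

\begin{lemma}\label{lem:many}
The sum of $\hat\mu_J(S)^2$ over all patterns with $v\geq 3$ is $\lesssim 1$.
\end{lemma}
\begin{proof}
Consider such a pattern, and number its nonempty columns $1,\ldots,v$. For $\beta\subset[v]$ let $S_\beta$ be the symmetric difference of the $S_i$, $i\in\beta$. It has even size. By M\"obius inversion over the partitions $\pi$ of $[v]$, the sum of $\prod_i\psi_i(g_{S_i})$ over all $v$-tuples of distinct characters equals
\begin{equation*}
\sum_\pi\prod_{\beta\in\pi}(-1)^{|\beta|-1}(|\beta|-1)!\;N\,\mathbf 1\{g_{S_\beta}=0\}.
\end{equation*}
The number of these tuples is $\gtrsim N^v$. Call $\pi$ feasible if, with positive probability, $g_{S_\beta}=0$ for all $\beta\in\pi$. If no partition is feasible, then $\hat\mu_J(S)=0$. Otherwise, let $\delta(\pi)$ be the minimum of $2$ and the number of distinct nonempty sets among the $S_\beta$, $\beta\in\pi$. By \eqref{eq:coeff} and Lemma \ref{lem:null},
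\begin{equation}\label{eq:ell}
|\hat\mu_J(S)|\lesssim N^{-\ell},\qquad\ell:=\min_{\pi\text{ feasible}}\big(v-|\pi|+\delta(\pi)\big).
\end{equation}
Fix a minimizing $\pi$. We claim that
\begin{equation}\label{eq:claim}
\ell\geq 2\qquad\text{and}\qquad 4\ell-v\geq 2u/s.
\end{equation}

We first show $\ell\geq v/2$. A block with $|\beta|\geq 2$ contributes $|\beta|-1\geq|\beta|/2$ to $v-|\pi|$. So it suffices that $\delta(\pi)\geq v_1/2$, where $v_1$ is the number of singleton blocks. By F1), a singleton $\{i\}$ has $|S_i|\geq 2J+2\geq s+3$, and \eqref{eq:uv} yields $v_1\leq 3$. If $v_1\geq 1$, then $\delta(\pi)\geq 1$. If $v_1=3$ and $\delta(\pi)=1$, then three columns carry the same set $T$. Every row in $T$ then contains at least four entries of $S$, so that $|S|\geq 4(s+3)$, which contradicts \eqref{eq:uv}. This proves $\ell\geq v/2$, and hence $\ell\geq 2$.

It follows that $4\ell-v\geq 5$ unless $(v,\ell)=(4,2)$. Since $2u/s\leq 4+2/s\leq 5$, only this case remains. Here $|\pi|\leq 3$ because $v_1\leq 3$, and $\delta(\pi)=|\pi|-2$. If $|\pi|=2$, both $S_\beta$ are empty, so both blocks are pairs of equal columns. If $|\pi|=3$, the two singleton columns are equal, and so are the other two because all rows are even. After renumbering, $S_1=S_2$ and $S_3=S_4$ in either case. The number $|S_1|+|S_3|$ is even and at most $2s+1$. Thus $u\leq 2s$, and \eqref{eq:claim} is proved.

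There are $\lesssim n^vk^u$ patterns with given $u$ and $v$. By \eqref{eq:N} and \eqref{eq:ell}, those with a given value of $\ell$ contribute
\begin{equation*}
\lesssim n^vk^uN^{-2\ell}\lesssim n^{v-4\ell}k^u\rho^{4J\ell}\leq n^{v-4\ell}L^u\leq n^{v-4\ell+2u/s}\leq 1.
\end{equation*}
Here we used $4J\ell\geq 4(s+1)\geq 2u$, then $L^s\leq n^2$, and finally \eqref{eq:claim}. The number of triples $(u,v,\ell)$ is $\lesssim 1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:core} for $s\geq 2$}
Start with a matrix of independent uniform signs and a uniform pair $i<i'$. Replace column $i'$ by the entrywise product of column $i$ with independent signs of mean $\rho$, and symmetrize. Let $\mu_0$ be the resulting law. Pair patterns of order $j$ have $\hat\mu_0(S)=\rho^{2j}/M$, and all other patterns have coefficient zero. By Chebyshev's inequality, $|\langle b_i,b_{i'}\rangle|\geq\frac34\rho k$ holds with probability at least $1-16/L\geq 1/2$.

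With $J$ ranging over $s/2<J\leq s$, consider
\begin{equation*}
\mu=\mu_0+\sum_J\omega_J\,\frac{(N_J-1)\rho^{2J}}{M}\,\mu_J.
\end{equation*}
By Lemma \ref{lem:two}, a pair pattern of order $j$ has
\begin{equation}\label{eq:system}
\hat\mu(S)=\frac{\rho^{2j}}M\Big(1-\sum_JA_{jJ}\,\omega_J\Big),\qquad A_{jJ}:=-\rho^{2(J-j)}\kappa_{jJ}.
\end{equation}
We have $A_{jJ}=\rho^{2(J-j)}$ for $J\geq j$ and $|A_{jJ}|\lesssim L^{J-j}\leq 1/K$ for $J<j$. Moreover, $\sum_{l\geq 1}\rho^{2l}\leq 1/3$. For large $K$, the square matrix $A=(A_{jJ})_{s/2<j,J\leq s}$ therefore satisfies $\|A-I\|_{\infty\to\infty}\leq 2/5$. So the system $A\omega=(1,\ldots,1)^\top$ has a solution with $\frac13\leq\omega_J\leq\frac53$. With this choice $\mu\geq\mu_0$, and by \eqref{eq:N} the weight of each $\mu_J$ is at most $5$.

Pair patterns of order $j>s/2$ now have coefficient zero. For $j\leq s/2$, \eqref{eq:system} gives $|\hat\mu(S)|\leq\rho^{2j}/M$, so the squared coefficients of order $j$ sum to at most
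\begin{equation*}
M\binom k{2j}\frac{\rho^{4j}}{M^2}\leq\frac{L^{2j}}M\leq 1.
\end{equation*}
Together with Lemma \ref{lem:many}, this yields $\sum_{1\leq|S|\leq r}\hat\mu(S)^2\lesssim 1$. Add the measure $\mu'$ from Lemma \ref{lem:mend}. Then $\mu+\mu'$ has mass $\lesssim 1$ and dominates $\mu_0$, and its normalization has $r$-wise independent uniform entries. \qed

\subsection{Completion of the proof}
If $k\leq 8K$, take independent uniform vectors, since for large $n_s$ any $n$ unit vectors in $\R^k$ satisfy \eqref{eq:pair}. Otherwise put $\rho=\max\{5\alpha,\sqrt{2K/k}\}\leq 1/2$, and let $k'\in(k/2,k]$ be a power of two. Then $L=\rho^2k'$ satisfies
\begin{equation}\label{eq:L}
K\leq L\leq\max\{25\alpha^2k,\,2K\}.
\end{equation}
Apply Proposition \ref{prop:core} with $k'$ rows and $n_0=\lceil 2L^{s/2}\rceil$ columns, and append $k-k'$ rows of independent signs. These rows add an independent symmetric variable to the inner product of the correlated pair. Hence, with probability $\gtrsim 1$, some pair has $|\langle b_i,b_j\rangle|\geq\frac38\rho k\geq\alpha k$.

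To pass to the sphere, take independent standard Gaussian vectors $G_i\in\R^k$, and let $\theta_i$ have the entries $B_{ai}|G_{i,a}|/\|G_i\|$. Independent signs would give independent uniform unit vectors. Conditioning on the $G_i$ therefore shows that $\theta_1,\ldots,\theta_{n_0}$ are $r$-uniform. Given $B$, the sum $\sum_aB_{ai}B_{aj}|G_{i,a}G_{j,a}|$ has mean $\frac2\pi\langle b_i,b_j\rangle$ and variance at most $k$. Note that $\frac2\pi\cdot\frac38>0.23$ and that $\rho^2k\geq K$ is large. By Chebyshev's inequality, with probability at least $1/2$ the sum for the correlated pair has modulus at least $0.22\rho k$, while $\|G_i\|\|G_j\|\leq 1.1k$. Then $|\langle\theta_i,\theta_j\rangle|\geq\rho/5\geq\alpha$.

In both settings we now have a law $\nu$ of $n_0$ vectors with the required moments, for which the event $\mathcal A$ in \eqref{eq:pair} has $\nu(\mathcal A)\geq 1/Q$. We may take $Q$ to be a prime that depends only on $s$. It remains to raise this probability to one. It is known that boundedly many $r$-wise independent events of a fixed probability can cover the whole space, cf.~\cite{BGP}, and the following construction is enough here.

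Let $F$ be a uniform random polynomial over $\FF_Q$ in $r+1$ variables, of degree at most $r$ and with $F(0)=0$. Polynomials of degree at most $r$ interpolate arbitrary values at any $r+1$ points. Hence the values $F(y)$, $y\neq 0$, are uniform and $r$-wise independent. By Chevalley's theorem, $F$ always has a zero $y\neq 0$, because its degree is less than the number of variables. Given $F$, draw independently one group of $n_0$ vectors for each $y\neq 0$, with law
\begin{equation*}
\nu(\,\cdot\mid\mathcal A)\quad\text{if }F(y)=0,\qquad\qquad\frac{Q\nu-\nu(\,\cdot\mid\mathcal A)}{Q-1}\quad\text{otherwise.}
\end{equation*}
The groups are $r$-wise independent, each has law $\nu$, and at least one lies in $\mathcal A$. A monomial of degree at most $r$ involves at most $r$ groups, so all required moments are correct. By \eqref{eq:L}, the total number $(Q^{r+1}-1)n_0$ of vectors is at most $n$ if $c_s$ is small and $n_s$ is large. We fill up with independent uniform vectors. \qed

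\section{Proofs of Theorems \ref{thm:dimension} and \ref{thm:strength}}\label{app:designs}
\subsection{Proof of Theorem \ref{thm:dimension}}
Put $s=\lfloor t/2\rfloor$, $n=m-1$, and $D=\lfloor d/n\rfloor$. Choose mutually orthogonal $D$-dimensional subspaces $V_i\ni e_i$, $i\in[n]$, with orthogonal projectors $\Pi_i$. Let $Z$ be the set of $p\in\G_{k,d}$ that violate
\begin{equation}\label{eq:typical}
\big|\tfrac dD\|\Pi_iy\|^2-1\big|\leq\epsilon\quad\text{for all }i\in[n]\text{ and all unit vectors }y\in\range(p).
\end{equation}
For each $i$, orthogonal invariance allows us to fix the range and take $\Pi_i\sim\lambda_{D,d}$. It suffices to have accuracy $\epsilon/2$ on a $1/4$-net of the unit sphere of the range, which needs at most $9^k$ points. Thus \eqref{eq:DG} and the assumption on $d$, with $C$ large, yield
\begin{equation*}
\lambda_{k,d}(Z)\leq 2n\,9^ke^{-D\epsilon^2/24}\leq e^{-C_0t}.
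\end{equation*}
Let $P$ be distributed according to the cubature measure from Lemma \ref{lem:avoid}.

Fix a value $p=q^\top q$ of $P$, where $q\in\R^{k\times d}$ and $qq^\top=I_k$. By \eqref{eq:typical} and polar decomposition,
\begin{equation*}
\sqrt{d/D}\;\Pi_iq^\top=O_iR_i,
\end{equation*}
with isometries $O_i:\R^k\to V_i$ and symmetric $R_i$ satisfying $\|R_i-I_k\|\leq\epsilon$ in operator norm. Independent uniform unit vectors in the $V_i$ can be written as
\begin{equation}\label{eq:v}
v_i=\tau_iO_i\theta_i+\zeta_i.
\end{equation}
Here $\tau_i>0$, the vector $\zeta_i\in V_i$ is orthogonal to $\range(O_i)$, and the $\theta_i$ are independent uniform unit vectors in $\R^k$, independent of all $\tau_j$ and $\zeta_j$. We keep $(\tau_i,\zeta_i)$ and replace $(\theta_i)$ by the vectors from Theorem \ref{thm:pairs} with $\alpha=10\epsilon$, which is possible for suitable $c_t$ and $m_t$. Since \eqref{eq:v} is affine in $\theta_i$ and $2t\leq 4s+3$, the new $v_i$ are $2t$-uniform. They are also orthonormal.

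Suppose that $p$ is an $\epsilon$-near-isometry for $\{0,v_1,\ldots,v_n\}$. Polarization gives $\frac dk|\langle qv_i,qv_j\rangle|\leq 2\epsilon$ for $i\neq j$. So the cosine of the angle between $qv_i$ and $qv_j$ is at most $2\epsilon/(1-\epsilon)\leq 3\epsilon$ in modulus. On the other hand, $qv_i=\sqrt{D/d}\,\tau_iR_i\theta_i$, so $qv_i/\|qv_i\|$ is within distance $2\epsilon$ of $\theta_i$. It follows that $|\langle\theta_i,\theta_j\rangle|\leq 7\epsilon<\alpha$ for all $i\neq j$. By \eqref{eq:pair} this has probability zero.

Apply Lemma \ref{lem:rotate} with $w_i=e_i$. The law of $U^\top PU$ is a cubature measure of strength $t$. Since $Ue_i=v_i$, this projector almost surely violates \eqref{eq:JL} for $\{0,e_1,\ldots,e_n\}$. Lemma \ref{lem:design} provides the design. \qed

\subsection{Proof of Theorem \ref{thm:strength}}
Fix a subspace $V\subset\R^d$ of dimension
\begin{equation*}
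D=1+\min\big\{k,\ \lceil 32\epsilon^2k+4C_0t\rceil\big\},
\end{equation*}
with orthogonal projector $\Pi$. Let $Z$ be the set of $p$ such that $|\frac dk\|pw\|^2-1|\leq\epsilon$ for all unit vectors $w\in V$. We claim that some finitely supported cubature measure of strength $t$ avoids $Z$. If $D=k+1$, every $p$ annihilates a unit vector in $V$. Then $Z$ is empty, and the claim follows from Carath\'eodory's theorem.

Otherwise fix a unit vector $w_0\in V$. For $P\sim\lambda_{k,d}$ we have
\begin{equation*}
Pw_0=\beta w_0+\sqrt{\beta(1-\beta)}\,Y,\qquad\beta=\|Pw_0\|^2,
\end{equation*}
where $Y$ is a uniform unit vector in $w_0^\perp$. If $P\in Z$, then $\frac k{2d}\leq\beta\leq\frac34$, and $\Pi(\frac dkP-I)\Pi$ has operator norm at most $\epsilon$. Applying this operator to $w_0$ gives $\frac dk\sqrt{\beta(1-\beta)}\,\|\Pi Y\|\leq\epsilon$, and hence
\begin{equation*}
\|\Pi Y\|^2\leq\frac{8\epsilon^2k}d\leq\frac14\cdot\frac{D-1}{d-1}.
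\end{equation*}
By \eqref{eq:DG}, for rank $D-1$ in dimension $d-1$, this has probability at most $e^{-0.3(D-1)}\leq e^{-C_0t}$. Since $d\geq D\geq 4t$, Lemma \ref{lem:avoid} proves the claim.

Now let $P$ be distributed according to this cubature measure. For each value of $P$ choose a unit vector $w\in V$ with $|\frac dk\|Pw\|^2-1|>\epsilon$. By Carath\'eodory's theorem there is a $2t$-uniform unit vector $v\in V$ that takes at most $\binom{D+2t}{2t}$ values. Take it independent of $P$, and let $x$ consist of these values and the origin. For large $C$,
\begin{equation*}
|x|\leq 1+\Big(\frac{e(D+2t)}{2t}\Big)^{2t}\leq\big(C+C\epsilon^2k/t\big)^{2t}\leq m,
\end{equation*}
and we add arbitrary points until $|x|=m$. Lemma \ref{lem:rotate} with $n=1$ yields $U$ with $Uw=v$ such that the law of $UPU^\top$ is a cubature measure of strength $t$. Since $\|UPU^\top v\|=\|Pw\|$, this projector always violates \eqref{eq:JL} for the two points $0,v\in x$. Lemma \ref{lem:design} completes the proof. \qed

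\begin{thebibliography}{99}
\bibitem{Ach} D.~Achlioptas, \emph{Database-friendly random projections: Johnson--Lindenstrauss with binary coins}, J. Comput. System Sci. \textbf{66} (2003), 671--687.
\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai, \emph{A fast and simple randomized parallel algorithm for the maximal independent set problem}, J. Algorithms \textbf{7} (1986), 567--583.
\bibitem{AMS} N.~Alon, Y.~Matias, and M.~Szegedy, \emph{The space complexity of approximating the frequency moments}, J. Comput. System Sci. \textbf{58} (1999), 137--147.
\bibitem{AH} P.~Austrin and J.~H{\aa}stad, \emph{Randomly supported independence and resistance}, SIAM J. Comput. \textbf{40} (2011), 1--27.
\bibitem{BCN} C.~Bachoc, R.~Coulangeon, and G.~Nebe, \emph{Designs in Grassmannian spaces and lattices}, J. Algebraic Combin. \textbf{16} (2002), 5--19.
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.
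\bibitem{BGP} I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled, \emph{On $k$-wise independent distributions and Boolean functions}, arXiv:1201.3261.
\bibitem{BEG} A.~Breger, M.~Ehler, and M.~Gr\"af, \emph{Points on manifolds with asymptotically optimal covering radius}, arXiv:1607.06899.
\bibitem{source} A.~Breger, J.~I.~Orlando, P.~Harar, M.~D\"orfler, S.~Klimscha, C.~Grechenig, B.~S.~Gerendas, U.~Schmidt-Erfurth, and M.~Ehler, \emph{On orthogonal projections for dimension reduction and applications in augmented target loss functions for learning problems}, arXiv:1901.07598.
\bibitem{BS} M.~Bun and T.~Steinke, \emph{Weighted polynomial approximations: limits for learning and pseudorandomness}, arXiv:1412.2457.
\bibitem{CW} K.~L.~Clarkson and D.~P.~Woodruff, \emph{Numerical linear algebra in the streaming model}, Proc. STOC, 2009, 205--214.
\bibitem{DG} S.~Dasgupta and A.~Gupta, \emph{An elementary proof of a theorem of Johnson and Lindenstrauss}, Random Structures Algorithms \textbf{22} (2003), 60--65.
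\bibitem{DILV} H.~Derksen, P.~Ivanov, C.~H.~Lee, and E.~Viola, \emph{Pseudorandomness, symmetry, smoothing: II}, preprint, 2024.
\bibitem{GW} R.~Goodman and N.~R.~Wallach, \emph{Symmetry, representations, and invariants}, Springer, 2009.
\bibitem{Jain} V.~Jain, \emph{The sharp dimension bound in the Johnson--Lindenstrauss lemma}, arXiv:2608.13782.
\bibitem{JL} W.~B.~Johnson and J.~Lindenstrauss, \emph{Extensions of Lipschitz mappings into a Hilbert space}, Contemp. Math. \textbf{26} (1984), 189--206.
\bibitem{KN} D.~M.~Kane and J.~Nelson, \emph{A derandomized sparse Johnson--Lindenstrauss transform}, arXiv:1006.3585.
\bibitem{LN} K.~G.~Larsen and J.~Nelson, \emph{Optimality of the Johnson--Lindenstrauss lemma}, arXiv:1609.02094.
\bibitem{MS} F.~J.~MacWilliams and N.~J.~A.~Sloane, \emph{The theory of error-correcting codes}, North-Holland, 1977.
\bibitem{Meckes} E.~S.~Meckes, \emph{The random matrix theory of the classical compact groups}, Cambridge University Press, 2019.
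\bibitem{NN} J.~Nelson and H.~L.~Nguyen, \emph{Sparsity lower bounds for dimensionality reducing maps}, arXiv:1211.0995.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean functions}, Cambridge University Press, 2014.
\bibitem{OZ} R.~O'Donnell and Y.~Zhao, \emph{On closeness to $k$-wise uniformity}, arXiv:1806.03569.
\bibitem{Sen} P.~Sen, \emph{A quantum Johnson--Lindenstrauss lemma via unitary $t$-designs}, arXiv:1807.08779.
\bibitem{SZ} P.~D.~Seymour and T.~Zaslavsky, \emph{Averaging sets: a generalization of mean values and spherical designs}, Adv. Math. \textbf{52} (1984), 213--240.
\end{thebibliography}
\end{document}
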